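\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Optimal Gaussian Han--Kobayashi Sum Rate of the Two-user Symmetric Interference Channel with Time Sharing and Power Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We maximize the Han--Kobayashi (HK) sum rate with Gaussian inputs over all time sharing and power control strategies, for the two-user Gaussian interference channel with equal cross gains $0<a<1$ and equal power constraints $P$. For every $a$ and $P$, we prove that two kinds of time slot suffice: either both users have the same power and the same power split, or one user has no private message. At most three such slots and their mirror images are needed, and the optimal rate is given by an explicit min--max formula. We also prove two conjectures of Mehanna, Marcos and Jindal, and we evaluate the optimum at low and at high power. In particular, their symmetric rate is the best Gaussian HK sum rate whenever $a\le0.087$ and $a^2P\ge12$. The results concern the Gaussian HK inner bound; we do not claim that it equals the sum capacity.
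\end{abstract}

\section{Introduction}

The sum capacity of the symmetric Gaussian interference channel is classical under strong interference \cite{HK,Sato} and under very weak interference \cite{AV,MK,SKC}. Between these regimes, the standard benchmark is the scheme of Han and Kobayashi (HK) \cite{HK} with Gaussian inputs, which is within one bit per user of capacity \cite{ETW}; see \cite{Nam} for sharper upper bounds. This benchmark is itself hard to evaluate. Each time slot has four free powers, the rates are not concave in them, and the slots are coupled because codewords span all of them.

Mehanna, Marcos and Jindal \cite{MMJ} solved the problem in closed form when there is no time sharing and both users have the same power split. They observed that it can be better for one user to send only a common message. For two restricted classes of strategies, they conjectured that no other asymmetric split is useful. Sason \cite{Sason} had earlier analyzed a particular four-slot schedule. Haghi and Khandani \cite{HaK} found the maximum without time sharing for general gains, and Bhaskaran et al.\ \cite{BHBE} optimized the power allocation when there are no common messages. The closest work on the unrestricted problem is that of Costa and Nair \cite{CN1,CN2}. Their computations exhibit four modes, joined by transition phases: treating interference as noise, time division, symmetric superposition and asymmetric superposition. We know of no earlier proof that this list is complete.

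In this paper we give such a proof, for all $0<a<1$ and $P>0$. This removes both restrictions from the main theorem of \cite{MMJ}, and the same argument settles the two conjectures made there. The main step is to show that, at the optimal Lagrange multipliers, an asymmetric slot with two private messages cannot be a maximizer. We do so by exhibiting a direction in which the Lagrangian is strictly convex.

The restriction to Gaussian inputs matters. Correlating Gaussian inputs over time does not enlarge the HK region \cite{NN}. However, Wydaeghe \cite{Wyd} recently gave a channel with unequal power constraints on which non-Gaussian inputs do better. His upper bound for that channel also proceeds by reducing to slots with one private message.

\section{Network Model}

The channel in standard form is
\begin{equation}
y_1=x_1+\sqrt a\,x_2+z_1,\qquad y_2=\sqrt a\,x_1+x_2+z_2,
\end{equation}
where $0<a<1$, $z_i\sim\mathcal{CN}(0,1)$, and each user has average power at most $P>0$. Logarithms are natural, and $\{i,j\}=\{1,2\}$ throughout.

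A \emph{slot} is a vector $s=(p_1,p_2,P_1,P_2)$ with $0\le p_i\le P_i$. In it, user $i$ sends a Gaussian private signal of power $p_i$ plus an independent Gaussian common signal of power $c_i=P_i-p_i$. The mean power of the slot is $Q=(P_1+P_2)/2$, and its \emph{mirror image} is obtained by exchanging the users. A slot is \emph{symmetric} if $p_1=p_2$ and $P_1=P_2$. It is \emph{one-sided} if $p_1p_2=0$. A \emph{schedule} is a finitely supported probability distribution on slots, and $\E$ denotes the average over it.

For each slot put
\begin{equation}
T_i=1+P_i+aP_j,\quad U_i=1+p_i+ap_j,\quad W_i=1+p_i+aP_j,\quad V_i=p_i+1/a .
\end{equation}
Note that $U_i>aU_j$ and $U_i\ge aV_j$. Let $t_i,u_i,w_i,e_i$ be the values of $\E\log\frac{X}{aV_j}$ for $X=T_i$, $U_i$, $W_i$, $U_i+c_i$, respectively. In the compact form of \cite{CMGE}, the HK region of a schedule is the set of nonnegative rate pairs with
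\begin{equation}\label{region}
R_i\le e_i,\quad R_1+R_2\le t_i+u_j,\quad R_1+R_2\le w_1+w_2,\quad 2R_i+R_j\le t_i+u_i+w_j .
\end{equation}
We write $R^*(a,P)$ for the supremum of $R_1+R_2$ in (\ref{region}) over all schedules with $\E P_1,\E P_2\le P$.

\section{Optimized HK Rate}

\subsection{Arbitrary Time Sharing}

We begin by reducing (\ref{region}) to two constraints. Define
\begin{equation}
\Phi_1(s)=\log\frac{W_1W_2}{a^2V_1V_2},\qquad
\Phi_2(s)=\log\frac{\sqrt{T_1T_2U_1U_2}}{a^2V_1V_2}.
\end{equation}

\begin{proposition}\label{prop}
The optimized sum rate is
\begin{equation}\label{primal}
R^*(a,P)=\sup_{\E Q\le P}\ \min\{\E\Phi_1,\E\Phi_2\}.
\end{equation}
The value of a schedule in (\ref{primal}) is achieved by dividing the time of each slot equally between it and its mirror image.
\end{proposition}

\begin{IEEEproof}
We have $w_1+w_2=\E\Phi_1$, and the mean of $t_1+u_2$ and $t_2+u_1$ is $\E\Phi_2$. This gives the upper bound. Mirroring preserves $\Phi_1$, $\Phi_2$ and $Q$. After it, each user has average power $\E Q$, and $t_i,u_i,w_i,e_i$ do not depend on $i$. Since $U_i>aU_j$,
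\[
(U_1+c_1)(U_2+c_2)\ge(U_1+ac_2)(U_2+ac_1)=W_1W_2 ,
\]
so $e_i\ge w_i$. Hence $R_1=R_2=\frac12\min\{\E\Phi_1,\E\Phi_2\}$ satisfies (\ref{region}).
\end{IEEEproof}

Put $Q_0=\frac{1-a}{a^2}$ and $Q_1=\frac{1-a^3}{a^3(1+a)}$. Theorem 1 of \cite{MMJ} states that the best single symmetric slot of power $P$ achieves
\begin{equation}\label{rsym}
R_{sym}(a,P)=\begin{cases}
2\log\big(1+\frac{P}{1+aP}\big), & P\le Q_0,\\[3pt]
2\log\frac{a(1+P+aP)}{1-a+a^2+a^3P}, & Q_0\le P\le Q_1,\\[3pt]
\log\frac{(1+a)^2(1+P+aP)}{4a}, & P\ge Q_1 .
\end{cases}
\end{equation}
Our main theorem treats all schedules.

\begin{theorem}\label{main}
For every $0<a<1$ and $P>0$, the supremum in (\ref{primal}) is attained by a schedule of at most three slots, each of which is symmetric or one-sided. Moreover,
\begin{equation}\label{formula}
R^*(a,P)=\min_{0\le\mu\le1/2,\ \nu>0}\Big[2\nu P+\max\{L_{sym}(\mu,\nu),L_{one}(\mu,\nu)\}\Big],
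\end{equation}
where, with $\theta=1-2\mu$,
\begin{align*}
L_{sym}&=2\max_{0\le p\le Q}\Big\{\mu\log\big[(1+Q+aQ)(1+p+ap)\big]+\theta\log(1+p+aQ)-\log(1+ap)-\nu Q\Big\},\\
L_{one}&=\max_{P_1\ge0,\ 0\le p\le P_2}\Big\{\mu\log\big[T_1T_2(1+p)\big]+\theta\log\big[(1+aP_2)(1+p+aP_1)\big]\\
&\hspace{5cm}-(1-\mu)\log(1+ap)-\nu(P_1+P_2)\Big\}.
\end{align*}
\end{theorem}

\begin{IEEEproof}
See Appendix B, which uses three lemmas from Appendix A.
\end{IEEEproof}

\subsection{One Slot and Its Mirror Image}

Two restricted problems are posed in \cite{MMJ}. In our notation, $R_{RS}$ is the maximum of $\min\{\Phi_1,\Phi_2\}$ over slots with $P_1=P_2=P$, and $R_{TS}$ is the maximum over slots with $Q=P$. Allowing only one-sided slots in these problems gives $R_{asym}$ and $R_{asymTS}$, respectively. Although $R_{RS}$ is described in \cite{MMJ} as a rate without time sharing, $\Phi_2$ is an average of two constraints. For unequal splits we achieve it by mirroring, as in Proposition \ref{prop}. Let $R_{orth}(P)=\log(1+2P)$.

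\begin{theorem}\label{conj}
For every $0<a<1$ and $P>0$, both conjectures of \cite{MMJ} hold:
\[
R_{RS}=\max\{R_{sym},R_{asym}\},\qquad R_{TS}=\max\{R_{orth},R_{sym},R_{asymTS}\}.
\]
\end{theorem}

\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\subsection{Low and High SNR Results}

Let $R_{tin}(P)=2\log(1+\frac P{1+aP})$ and $R_0=\max\{R_{tin},R_{orth}\}$. Let $a_*=0.0873\ldots$ be the root of $(1+a)^4=16a$ in $(0,1)$. It is the value at which the high SNR offsets of $R_{sym}$ and $R_{asym}$ cross \cite{MMJ}.

\begin{theorem}\label{closed}
The optimal Gaussian HK sum rate satisfies the following.
\begin{enumerate}
\item[(a)] If $P\le Q_0$, then $R^*(a,P)$ is the value at $P$ of the upper concave envelope of $R_0$ on $[0,\infty)$.
\item[(b)] If $a\le a_*$ and $P\ge\min\{12/a^2,Q_1\}$, then $R^*(a,P)=R_{sym}(a,P)$.
\item[(c)] If $a_*<a<1$, then $R^*(a,P)=R_{asymTS}(a,P)$ for all $P$ above a threshold depending on $a$.
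\end{enumerate}
For every fixed $0<a<1$,
\begin{equation}\label{offset}
\lim_{P\to\infty}\big(R^*(a,P)-\log P\big)=\max\Big\{\log\frac{(1+a)^3}{4a},\ \log\frac{1+a}{\sqrt a}\Big\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

By part (a), Gaussian common messages do not help in the first regime of (\ref{rsym}), even when sent in short bursts of high power. By parts (b) and (c), the threshold $a_*$, which was found by comparing two particular schemes, remains the threshold when every Gaussian HK schedule is allowed.

\section{Numerical Examples}

Mixing different slots in Theorem \ref{main} cannot be avoided. Take $a=0.01$. At the two powers below, Lemma \ref{basic} in Appendix A shows that $R_{TS}=R_{orth}$.

For $P=4900$, we have $R_{TS}\approx13.26$ bits. Treating interference as noise at $Q=1400$ for $12/19$ of the time, with orthogonal signaling at $Q=10900$ for the rest, gives about $13.60$ bits.

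For $P=19800$, we have $R_{TS}\approx15.27$ bits. Dividing the time equally between orthogonal signaling at $Q=13200$ and the symmetric slot with $Q=26400$ and $p_1=p_2=1.65$ gives about $15.38$ bits.

\section{Conclusions}

For Gaussian HK coding on the symmetric channel with weak interference, we showed that (a) symmetric and one-sided slots attain the optimal sum rate under arbitrary time sharing and power control; (b) the two conjectures of \cite{MMJ} are true; and (c) the optimum has the simpler forms of Theorem \ref{closed} at low and high power. At the remaining powers it is given by (\ref{formula}), which we have not reduced to a closed form. Whether non-Gaussian inputs can exceed $R^*$ under equal power constraints is not addressed here.

\appendices

\section{Three Lemmas}

Call a slot \emph{basic} if it is $(Q,Q,Q,Q)$, or $(0,2Q,0,2Q)$, or the mirror image of the latter. On these slots $\Phi_1=\Phi_2$, with value $R_{tin}(Q)$ in the first case and $R_{orth}(Q)$ otherwise. Define
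\begin{equation}\label{rA}
r_i=\frac{W_i}{V_i}=1+\frac{a(P_j-Q_0)}{V_i},\qquad A_i=W_i\Big(\frac1{U_i}+\frac a{U_j}\Big).
\end{equation}
Then $\Phi_1=\log(r_1r_2/a^2)$. So $\Phi_1$ is strictly increasing, constant, or strictly decreasing in $p_i$ according as $P_j<Q_0$, $P_j=Q_0$, or $P_j>Q_0$.

\begin{lemma}\label{basic}
If $\min\{P_1,P_2\}\le Q_0$ or $c_1c_2=0$, then $\Phi_1\le R_0(Q)$. Otherwise $\Phi_1\le2\log(1+aQ)$.
\end{lemma}

\begin{IEEEproof}
In the first case, without decreasing $\Phi_1$, we can arrange that $p_i=P_i$ for some $i$ and then that $p_j\in\{0,P_j\}$. If $p_j=0$, then $\Phi_1=\log T_i\le R_{orth}(Q)$. If $p_j=P_j$, then
\[
e^{\Phi_1}=\frac{T_1T_2}{(1+aP_1)(1+aP_2)} .
\]
For fixed $Q$ this is a ratio of positive affine functions of $(P_1-P_2)^2$, so it is largest at a basic slot. In the second case $\Phi_1$ is largest at $p_1=p_2=0$, where it equals $\log[(1+aP_1)(1+aP_2)]\le2\log(1+aQ)$.
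\end{IEEEproof}

\begin{lemma}\label{anchor}
Suppose that $p_1\le p_2$, $W_1\le W_2$, $c_1,c_2>0$ and $\Phi_1\ge\Phi_2$. Then
\[
U_1\le aW_2,\qquad A_2>2,\qquad A_2+r_2(A_2-2)>1/a .
\]
\end{lemma}

\begin{IEEEproof}
The condition $\Phi_1\ge\Phi_2$ reads $(W_1W_2)^2\ge T_1T_2U_1U_2$. We have
\[
W_1W_2-U_1T_2=c_2(aW_2-U_1),\qquad W_1W_2-U_2T_1=c_1(aW_1-U_2),
\]
and $aW_1-U_2\le aW_2-U_1$. If $aW_2<U_1$, both differences would be negative, contradicting $\Phi_1\ge\Phi_2$. So $U_1\le aW_2$.

Put $X=W_2/U_2$ and $Y=aW_2/U_1$. Then $X>Y\ge1$, $A_2=X+Y>2$ and $r_2\ge Y$. Since $aT_2-W_1=aW_2-U_1\ge0$ and $ac_1=W_2-U_2$,
\[
XY\ge\frac{aT_1T_2}{W_1^2}\ge\frac{T_1}{W_1}\ge1+\frac{c_1}{W_2}=1+\frac{1-1/X}{a}.
\]
Hence $1/a\le XY+\frac{X(Y-1)}{X-1}\le XY+Y$. Finally,
\[
A_2+r_2(A_2-2)\ge X+Y+Y(X+Y-2)=(XY+Y)+(X-1)+(Y-1)^2>1/a .
\]
\end{IEEEproof}

For $0\le\mu\le\frac12$ and $\theta=1-2\mu$, the Lagrangian of (\ref{primal}) is
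\begin{align}
L&=\theta\Phi_1+2\mu\Phi_2-2\nu Q\nonumber\\
&=\mu\log(T_1T_2U_1U_2)+\theta\log(W_1W_2)-\log(a^2V_1V_2)-2\nu Q .\label{L}
\end{align}
We use the coordinates
\[
\xi=\frac{p_1+p_2}2+\frac1{1+a},\quad d=\frac{p_2-p_1}2,\quad \Xi=Q+\frac1{1+a},\quad D=\frac{P_2-P_1}2 .
\]
Put $\rho=\frac{1-a}{1+a}$, $m=\xi+a\Xi$, $\delta=d-aD$ and $v=\xi+\frac1{a(1+a)}$. Then $|d|<\xi$ and
\begin{equation}\label{coord}
U_{1,2}=(1+a)(\xi\mp\rho d),\quad T_{1,2}=(1+a)(\Xi\mp\rho D),\quad W_{1,2}=m\mp\delta,\quad V_{1,2}=v\mp d .
\end{equation}
Differentiation gives
\begin{align}
W_i\frac{\partial L}{\partial p_i}&=\mu(A_i-2)-(r_i-1),\label{dp}\\
\frac12\frac{\partial L}{\partial D}&=\frac{\theta a\delta}{W_1W_2}-\frac{\mu\rho^2D}{\Xi^2-\rho^2D^2}.\label{dD}
\end{align}

Let $\mu>0$. Call a slot \emph{critical} if $\partial L/\partial p_1=\partial L/\partial p_2=0$ and $D\,\partial L/\partial D=0$. If such a slot has $D\ne0$, then by (\ref{dD}) both $\delta$ and $d=\delta+aD$ are nonzero and have the sign of $D$. So a critical slot with $d=0$ is symmetric, and one with $d>0$ has $D\ge0$ and $0<\delta\le d$.

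\begin{lemma}\label{saddle}
Let $\mu>0$, and let $s$ be a critical slot with $d>0$, $P_1\ge Q_0$ and
\begin{equation}\label{H}
H:=A_2+r_2(A_1-2)>1/a .
\end{equation}
Then there is a line through $s$ on which $Q$ is constant and along which, at $s$, $\Phi_1'=0$ and $L''>0$. If $D=0$, then $D$ is also constant on this line.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: consequences of criticality.} Since $P_2\ge P_1\ge Q_0$ and $V_1<V_2$, (\ref{rA}) gives $r_1\ge r_2\ge1$. In particular $m\ge v$. By (\ref{dp}),
\[
\mu V_i\Big(\frac1{U_i}+\frac a{U_j}\Big)=1-\frac\theta{r_i},
\]
so $V_1(U_2+aU_1)\ge V_2(U_1+aU_2)$. By (\ref{coord}) this reads $(v-d)(\xi+\rho^2d)\ge(v+d)(\xi-\rho^2d)$. Therefore
\begin{equation}\label{xi}
\xi\le\rho^2v\le\rho^2m .
\end{equation}
Put $g=\delta/d\in(0,1]$ and
\[
S_U=\frac{\rho^2d^2}{\xi^2-\rho^2d^2},\qquad S_T=\frac{\rho^2D^2}{\Xi^2-\rho^2D^2}.
\]
The equations $\partial L/\partial d=0$ and $D\,\partial L/\partial D=0$ become
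\begin{equation}\label{S}
\mu S_U=d^2\Big(\frac1{V_1V_2}-\frac{\theta g}{W_1W_2}\Big),\qquad \mu S_T=\frac{\theta g(1-g)d^2}{W_1W_2}.
\end{equation}

\emph{Step 2: the direction.} For $0\le\kappa\le1/S_U$, consider the line with velocity
\[
\xi'=\xi,\qquad d'=(1+\kappa)d,\qquad \Xi'=0,\qquad D'=\kappa D .
\]
On it $m'=v'=\xi$ and $\delta'=(1+\kappa g)d$. Let $y_U$ be the derivative of $\log(U_1U_2)$ at $s$, and define $y_T,y_W,y_V$ likewise. Then
\[
y_U=2-2\kappa S_U,\qquad y_T=-2\kappa S_T,\qquad y_W=\frac{2(m\xi-\delta d-\kappa\delta^2)}{m^2-\delta^2}.
\]
Since $L'=0$,
\begin{equation}\label{first}
y_V-y_W=\mu(y_U+y_T-2y_W).
\end{equation}
We claim that
\begin{equation}\label{yW}
0\le y_W\le2\xi/m .
\end{equation}
The upper bound follows from $\delta\xi\le md$. For the lower bound, use $d<\xi/\rho$ and (\ref{xi}):
\[
\delta d+\frac{\delta^2}{S_U}=g(1-g)d^2+\frac{g^2\xi^2}{\rho^2}\le\frac{g\xi^2}{\rho^2}\le m\xi .
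\]

At $\kappa=0$, both $V_i$ and $W_i$ have derivative $p_i'=\xi\mp d>0$. As $V_i\le W_i$, we get $y_V\ge y_W$. At $\kappa=1/S_U$ we have $y_U=0$, so (\ref{first}) and (\ref{yW}) give $y_V\le y_W$. Fix a $\kappa$ at which $y_V=y_W$. Then $\Phi_1'=0$, and $y_U+y_T=2y_W$ by (\ref{first}).

\emph{Step 3: the second derivative.} If $x$ and $z$ are affine along the line and $y=(\log(x^2-z^2))'$, then
\[
(\log(x^2-z^2))''=\frac{2(x'^2-z'^2)}{x^2-z^2}-y^2 .
\]
Applying this to the four products in (\ref{L}) gives $L''=2B-C$, where
\begin{align*}
B&=\mu\frac{\xi^2-(1+\kappa)^2\rho^2d^2}{\xi^2-\rho^2d^2}-\mu\kappa^2S_T
+\theta\frac{\xi^2-(1+\kappa g)^2d^2}{W_1W_2}-\frac{\xi^2-(1+\kappa)^2d^2}{V_1V_2},\\
C&=\mu y_U^2+\mu y_T^2+\theta y_W^2-y_V^2 .
\end{align*}
The first term of $B$ equals $\mu S_Ud^{-2}(\xi^2/\rho^2-(1+\kappa)^2d^2)$. On substituting (\ref{S}), all terms containing $\kappa$ cancel, and
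\[
B=\Big(\frac1{\rho^2}-1\Big)\frac{\xi^2(r_1r_2-\theta)}{W_1W_2}+\frac{\theta(1-g)(\xi^2/\rho^2-d^2)}{W_1W_2}.
\]
By (\ref{dp}), $r_1r_2-\theta=\mu H$. By (\ref{S}), the last term is $\mu S_T/(gS_U)$. Also $\rho^{-2}-1=4a/(1-a)^2$ and $W_1W_2\le m^2$. So (\ref{H}) yields
\[
B>\frac{4\mu\xi^2}{m^2}+\frac{\mu S_T}{S_U}.
\]
On the other hand, the choice of $\kappa$ and (\ref{yW}) give
\[
C=2\mu(y_W^2-y_Uy_T)=2\mu y_W^2+8\mu\kappa S_T(1-\kappa S_U)\le\frac{8\mu\xi^2}{m^2}+\frac{2\mu S_T}{S_U}.
\]
Hence $L''>0$.
\end{IEEEproof}

\section{Proof of Theorem \ref{main}}

\emph{Step 1: duality.} We have $0\le\Phi_k\le2\log(1+2Q)$. The probability measures on slots with $\E Q\le P$ form a weakly compact set, on which $\Phi_1$ and $\Phi_2$ are uniformly integrable. So the supremum in (\ref{primal}) is attained, and by Carath\'eodory's theorem it is attained with finite support.

The problem is concave in the schedule and is strictly feasible. Hence there are $\mu\in[0,\frac12]$ and $\nu\ge0$ with
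\begin{equation}\label{dual}
R^*(a,P)=2\nu P+\sup_sL(s).
\end{equation}
Since $R_{orth}$ is unbounded, $\nu>0$. By complementary slackness, every optimal schedule has $\E Q=P$ and uses only maximizers of $L$. It also satisfies $\E\Phi_1\ge\E\Phi_2$ if $\mu>0$, and $\E\Phi_1\le\E\Phi_2$ if $\mu=0$.

Fix an optimal schedule. Replace each slot with $\max\{\Phi_1,\Phi_2\}\le R_0(Q)$ by the best basic slot with the same $Q$. The schedule remains optimal.

\emph{Step 2: the case $\mu=0$.} Here a maximizer of $L$ maximizes $\Phi_1$ for its value of $Q$. There are three possibilities.
\begin{itemize}
\item If $P_1,P_2<Q_0$, then $c_1=c_2=0$.
\item If $P_j\le Q_0\le P_i$, then $\Phi_1\le\log T_i$. Comparison with $R_{orth}(Q)$ forces $P_j=0$ and $p_i=P_i$, so again $c_1=c_2=0$.
\item If $P_1,P_2>Q_0$, then $p_1=p_2=0$ and $P_1=P_2$, so $\Phi_1=2\log(1+aQ)>\log(1+Q+aQ)=\Phi_2$.
\end{itemize}
In the first two cases $\Phi_1=\Phi_2$, so $\E\Phi_1\le\E\Phi_2$ excludes the third. Thus, when $\mu=0$, no optimal schedule uses a common signal. By Lemma \ref{basic}, all slots of our schedule are then basic.

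If all slots are basic, they have the required form. Otherwise $\mu>0$, and $\E\Phi_1\ge\E\Phi_2$ shows that the schedule contains a non-basic slot $s^*$ with $\Phi_1\ge\Phi_2$. This slot was not replaced, so it has $\Phi_1>R_0(Q)$. Lemma \ref{basic} gives
\begin{equation}\label{star}
P_1^*,P_2^*>Q_0,\qquad c_1^*,c_2^*>0,\qquad \Phi_1(s^*)\ge\Phi_2(s^*).
\end{equation}
We now prove that every maximizer $s$ of $L$ with $p_1,p_2>0$ is symmetric.

At such a maximizer $\partial L/\partial p_i\ge0$. If $\theta=0$ or $P_j\ge Q_0$, this implies $1/U_i+a/U_j\ge2/V_i$. As $U_j\ge aV_i$, we get $U_i\le V_i$. In other words,
\begin{equation}\label{small}
\theta=0\ \text{ or }\ P_j\ge Q_0\quad\Longrightarrow\quad p_j\le Q_0 .
\end{equation}

\emph{Step 3: the case $\mu=\frac12$.} Now $L$ is the sum of a strictly concave symmetric function of $(P_1,P_2)$ and a function of $(p_1,p_2)$. By (\ref{star}), $(P_1^*,P_2^*)$ is a stationary point of the former. It is therefore its unique maximizer, and $P_1^*=P_2^*$. By (\ref{small}) we have $p_i\le Q_0<P_i^*$, so $s$ must have these same total powers.

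Hence $(\xi,d)$ is an interior local maximum of $\frac12\log(\xi^2-\rho^2d^2)-\log(v^2-d^2)$. Suppose $d\ne0$, and parametrize by $\xi$ the curve on which $\xi^2-\rho^2d^2$ is constant. Along it $v^2-d^2$ has second derivative $2-2/\rho^2<0$, so it has no local minimum. This contradiction shows that $s$ is symmetric.

\emph{Step 4: the maximizers are nested.} We use the standard exchange argument for supermodular functions \cite{Topkis}. Given two maximizers, form two new slots. In the first, user 1 takes the smaller value of each of its two powers and user 2 takes the larger. In the second, the choices are reversed.

Every logarithm of $T_i$, $U_i$ or $W_i$ involves one power of each user and has a negative mixed derivative. The other terms of $L$ are sums of functions of a single power. So the exchange cannot decrease the sum of the two values of $L$, and the new slots are maximizers. The sum would increase strictly if two powers sharing a logarithm of positive weight differed in the same direction. Writing $\Delta$ for the difference between the two original maximizers, we conclude that
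\begin{align}
\Delta p_1\Delta p_2\le0,\quad \Delta P_1\Delta P_2\le0&\qquad\text{if }\mu>0,\label{nest}\\
\Delta p_1\Delta P_2\le0,\quad \Delta P_1\Delta p_2\le0&\qquad\text{if }\theta>0.\nonumber
\end{align}

Let $0<\mu<\frac12$. If $\Delta p_i\Delta P_i<0$, these inequalities force $\Delta p_j=\Delta P_j=0$. The exchange then produces two maximizers that differ only in $P_i$, although $L$ is strictly concave in $P_i$. This is impossible. It follows that the maximizers are totally ordered by the componentwise order on $(-p_1,-P_1,p_2,P_2)$.

The mirror image of a maximizer is a maximizer. So we may label the users in each of $s$ and $s^*$ so that $p_1\le p_2$ and $P_1\le P_2$. Since $\partial L/\partial D=0$ at $s^*$, (\ref{dD}) gives $W_1^*\le W_2^*$. Thus Lemma \ref{anchor} applies to $s^*$.

\emph{Step 5: the case $0<\mu<\frac12$.} It suffices to show that $s$ is an interior point with $P_1\ge Q_0$ and $H>1/a$. Indeed, $s$ is then critical, Lemma \ref{saddle} rules out $d>0$, and so $s$ is symmetric. By Step 4 there are two cases.

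\emph{Case 1: $p_1^*\le p_1\le p_2\le p_2^*$ and $P_1^*\le P_1\le P_2\le P_2^*$.} Both $P_i$ exceed $Q_0$, so $s$ is interior by (\ref{small}). By (\ref{rA}), $r_1\ge r_2\ge r_2^*$. The derivative (\ref{dp}) vanishes at $s$ for both users. It also vanishes at $s^*$ for user 2, because $0<p_2^*<P_2^*$. Hence $A_1\ge A_2\ge A_2^*>2$, and Lemma \ref{anchor} gives
\[
H\ge A_2^*+r_2^*(A_2^*-2)>1/a .
\]

\emph{Case 2: $p_1\le p_1^*\le p_2^*\le p_2$ and $P_1\le P_1^*\le P_2^*\le P_2$.} Here $p_1^*>0$, so Case 1 applied to $s^*$ itself shows that $s^*$ is symmetric. Lemma \ref{anchor} then gives $A_1^*=(1+a)W_1^*/U_1^*\ge1+1/a$.

By (\ref{rA}), $r_1\ge r_1^*$. Since $\partial L/\partial p_1$ is nonnegative at $s$ and zero at $s^*$, (\ref{dp}) gives $A_1\ge A_1^*\ge1+1/a$. As $A_1\le(1+a)W_1/U_1$, we obtain $U_1\le aW_1$.

By (\ref{small}), $p_2\le Q_0<P_2$. So $D$ can be decreased, which means that $\partial L/\partial D\ge0$. Then (\ref{dD}) gives $W_1\le W_2$, and hence $aW_2\ge U_1>aU_2$. This shows that $c_1>0$, so $s$ is interior. It also shows that $A_2=W_2/U_2+aW_2/U_1>2$. By (\ref{dp}) we get $r_2>1$, that is, $P_1>Q_0$. Finally, $H>A_1>1/a$.

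\emph{Step 6: conclusion.} Every slot of our optimal schedule is symmetric or one-sided. The vectors $(\Phi_1,\Phi_2,Q)$ of these slots lie in the plane $L=\max L$, so three of them suffice by Carath\'eodory's theorem.

The quantities $L_{sym}$ and $L_{one}$ are the maxima of $L$ over the two kinds of slot. For arbitrary multipliers, averaging $L$ over our schedule shows that the bracket in (\ref{formula}) is at least $R^*$. For the multipliers in (\ref{dual}), equality holds.

\section{Proof of Theorem \ref{conj}}

In either problem, suppose that an optimal slot $s$ is strictly better than every admissible symmetric or one-sided slot. Then $p_1,p_2>0$.

We claim that $P_i>Q_0$ and $c_i>0$ for both users. For $R_{TS}$ this follows from Lemma \ref{basic}. For $R_{RS}$, the proof of that lemma would otherwise give $\Phi_1\le\max\{R_{tin}(P),\log(1+P+aP)\}$. These two values are achieved by the slots $(P,P,P,P)$ and $(0,P,P,P)$, which proves the claim.

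Thus $s$ is interior, and $\partial\Phi_1/\partial p_1<0$. We must have $\Phi_1(s)\ge\Phi_2(s)$, since otherwise lowering $p_1$ would improve $s$. Also, $s$ locally maximizes $\Phi_2$ subject to $\Phi_1\ge\Phi_1(s)$. Otherwise we could move to a nearby feasible slot with larger $\Phi_2$ and then lower $p_1$ slightly, making both functions exceed $\Phi_2(s)$.

By the Lagrange multiplier rule, there is $\mu\in(0,\frac12]$ for which $L$ is stationary in the free variables. These are $(p_1,p_2)$ for $R_{RS}$, where $D=0$, and $(p_1,p_2,D)$ for $R_{TS}$. In both problems $s$ is critical. By the second-order necessary condition, $L''\le0$ in every admissible direction with $\Phi_1'=0$.

As $s$ is not symmetric, we may label the users so that $d>0$. Then $D\ge0$ and $W_1<W_2$. By (\ref{rA}) and (\ref{dp}), $A_1\ge A_2$, so Lemma \ref{anchor} gives (\ref{H}). Lemma \ref{saddle} now supplies an admissible direction with $\Phi_1'=0$ and $L''>0$, a contradiction.

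\section{Proof of Theorem \ref{closed}}

\emph{Part (a).} Schedules of basic slots achieve the envelope. Let $\ell$ be a supporting line of the envelope at $P$. It suffices to prove $\Phi_1\le\ell(Q)$ for all slots. By Lemma \ref{basic}, this reduces to showing that $2\log(1+aQ)\le\ell(Q)$ for $Q\ge Q_0$.

The line $\ell$ touches $R_0$ at some $Q'\le P\le Q_0$. Suppose first that $\ell(Q')=R_{tin}(Q')$. Since $aQ'/(1+aQ')\le1-a$,
\[
\Big(1+\frac{Q'}{1+aQ'}\Big)(1+aQ)\le1+Q+Q' .
\]
Hence $\ell(Q')+2\log(1+aQ)\le2R_{orth}(\frac{Q+Q'}2)\le\ell(Q)+\ell(Q')$, as required.

Otherwise $Q'>0$ and $\ell$ is the tangent to $R_{orth}$ at $Q'$. On $[Q_0,\infty)$ it lies above the tangent $\ell_0$ to $R_{orth}$ at $Q_0$. Put $\epsilon=(1-a)^2$, so that $1+2Q_0=(1+\epsilon)/a^2$. Maximizing over $Q$ gives
\[
2\log(1+aQ)-\ell_0(Q)\le\log(1+\epsilon)-\frac{2\epsilon}{1+\epsilon}\le0 .
\]

\emph{The limit (\ref{offset}).} Write $\Phi_2=\frac12\log(T_1T_2)+q$. For a symmetric or one-sided slot whose larger private power is $p$, put $k=ap/(1+ap)$. Then, respectively,
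\begin{equation}\label{q}
e^{q}=1+\frac{k(1-a-k)}a\le\frac{(1+a)^2}{4a},\qquad e^{2q}=1+\frac{k(1-a)}a<\frac1a .
\end{equation}
Theorem \ref{main} and Jensen's inequality give
\begin{equation}\label{upper}
R^*(a,P)\le\log(1+P+aP)+\max\Big\{\log\frac{(1+a)^2}{4a},\ \frac12\log\frac1a\Big\}.
\end{equation}
As $P\to\infty$, the slot $(0,\sqrt P,P,P)$ has
\begin{equation}\label{test}
\Phi_1=\tfrac32\log P+O(1),\qquad \Phi_2=\log P+\log\frac{1+a}{\sqrt a}+o(1).
\end{equation}
Together with (\ref{rsym}) and (\ref{upper}), this proves (\ref{offset}).

\emph{Part (b).} If $a\le a_*$ and $P\ge Q_1$, then (\ref{upper}) equals $R_{sym}$. So assume $a\le a_*$ and $a^2P\ge12$, and take the schedule and multipliers of Appendix B.

Stationarity of $L$ under scaling all four powers gives $2\nu Q<4\mu+2\theta=2$ for every maximizer. Hence $\nu P<1$. At a maximizer with $p_1=0$, multiply the inequalities $\partial L/\partial P_1\le0$ and $\partial L/\partial P_2\le0$ by $P_1$ and $P_2+1/a$, and add them. This gives $\nu(2Q+1/a)\ge2\mu+\theta=1$. So every one-sided slot of the schedule has
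\[
M:=a(1+aQ)\ge a^2P/2\ge6 .
\]
Take such a slot, with $p_1=0$ and parameter $k$. We claim that it is dominated, in both $\Phi_1$ and $\Phi_2$, by the symmetric slot with the same $Q$ and parameter $k'=\frac12\min\{k,1-a\}$. The private power of the latter is below $1/a<Q$, so it is a valid slot.

For $\Phi_2$, equalizing the total powers does not decrease $T_1T_2$. If $k\ge1-a$, then $q$ does not decrease, by (\ref{q}) and $a\le a_*$. If $k<1-a$, then squaring the first expression in (\ref{q}) at $k'=k/2$ shows that $q$ does not decrease provided $(1-a-k/2)^2\ge2a$. This holds because $(1-a)^2\ge8a$.

For $\Phi_1$, write $a(1+aP_{1,2})=M(1\mp h)$ with $|h|\le1$. The value of $a^2e^{\Phi_1}$ is $M(1+h)[k+(1-k)M(1-h)]$ in the old slot. In the new slot it is $[M-k'(M-1)]^2\ge[M-k(M-1)/2]^2$. The latter bound minus the old value is $M^2/4$ times
\[
k^2(1-1/M)^2-4kh/M+4(1-k)h^2 .
\]
This is nonnegative for $h\le0$. For $h>0$ it is at least $\frac23k(k-h)+4(1-k)h^2$. That expression is clearly nonnegative if $k\ge h$, and it is also nonnegative if $k<h$, since then $k(h-k)\le(1-k)h^2$. This proves the claim.

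So there is an optimal schedule of symmetric slots. One of them has $Q\ge P$, where $R_{tin}(Q)<R_{orth}(Q)$. That slot must use a common signal, so $\mu>0$ by Step 2 of Appendix B. By (\ref{nest}), any two symmetric maximizers coincide. The schedule is therefore a single symmetric slot, and $R^*=R_{sym}$.

\emph{Part (c).} Fix $a>a_*$ and let $P\to\infty$, with the schedule and multipliers of Appendix B. Put $\gamma=\log\frac{1+a}{\sqrt a}$, so that $R^*=\log P+\gamma+o(1)$. Weak duality gives $R^*(a,tP)\le R^*(a,P)+2\nu P(t-1)$ for every fixed $t>0$. Hence $2\nu P\to1$. Inserting the slot of (\ref{test}) into (\ref{dual}) gives $\theta\log P\to0$.

Since $\Phi_2\ge0$ and $\Phi_1\le2\log(1+2Q)$, every slot of the schedule satisfies
\[
\gamma-1+o(1)=L-\log P\le\frac12\log\frac{T_1T_2}{P^2}-(1+o(1))\frac QP+q+o(1).
\]
On $x_1,x_2\ge0$, the function $\frac12\log[(x_1+ax_2)(x_2+ax_1)]-\frac12(x_1+x_2)$ is strictly concave, with maximum $\log(1+a)-1$ at $(1,1)$. Also $q\le\frac12\log\frac1a$ by (\ref{q}). So in every slot $P_i/P\to1$ and $q\to\frac12\log\frac1a$.

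By (\ref{q}), for large $P$ all slots are one-sided, and none is basic. We label them so that $p_1=0$, and then $p_2\to\infty$. The slot $s^*$ of (\ref{star}) has $\Phi_1=\log P+\log(1+aP/p_2^*)+o(1)$ and $\Phi_2=\log P+\gamma+o(1)$. Since $e^\gamma>2$, it follows that $p_2^*<aP$ for large $P$.

With $p_1=0$ and $\omega=1/V_2$, the Lagrangian is, up to a constant,
\[
\mu\log(T_1T_2)+\theta\log(1+aP_2)-2\nu Q+\mu\log(1-aQ_0\omega)+\theta\log\big(1+a(P_1-Q_0)\omega\big).
\]
It is stationary in $\omega$ at $s^*$, so $\theta>0$. It is strictly concave in $\omega$, with maximum at
\[
\omega(P_1)=\frac1{a(\mu+\theta)}\Big(\frac\theta{Q_0}-\frac\mu{P_1-Q_0}\Big).
\]
On the convex hull of the pairs $(P_1,P_2)$ in the schedule, $\omega(P_1)=\omega(P_1^*)+o(1/P)$. The corresponding private power therefore lies in $(0,P_2)$.

After substituting $\omega(P_1)$, the last two terms become $\theta\log P_1+\mu\log\frac{P_1}{P_1-Q_0}$ plus a constant. The only term of the result that is not concave has second derivative $O(P^{-3})$. The Hessian of $\mu\log(T_1T_2)$ is at most $-cP^{-2}I$ for some $c=c(a)>0$. So for large $P$ the result is strictly concave on this convex hull, and all slots of the schedule coincide. The schedule is a single one-sided slot with $Q=P$, which gives $R^*=R_{asymTS}$.

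\end{document}
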